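\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}
\newtheorem{coro}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact conditions for pure-strategy equilibria in general Bayesian games}
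\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian games with compact metric action spaces, payoffs continuous in actions, and a type distribution that is absolutely continuous with respect to the product of its marginals. He, Sun, Sun and Zeng (2021) state that ``decomposable coarser payoff-relevant information'' guarantees a pure-strategy equilibrium. We give a counterexample and replace that statement with exact ones. For a given information structure and uncountable action spaces, every game has a pure-strategy equilibrium if and only if the types contain random numbers that are jointly secret from each opponent and independent of the state and the belief hierarchies. We also determine for which action spaces and decompositions the original statement is true. In a single game, all behavioral strategies of a player can be purified without changing her opponents' incentives as soon as coin tosses between two pure strategies can. If all players have this property, pure-strategy equilibria exist under arbitrary private costs. In two-player zero-sum games the converse holds.
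\end{abstract}

\noindent\textbf{Keywords}: General Bayesian game; Belief hierarchy; Secret randomization; Pure-strategy equilibrium; Purification

\section{Introduction}

Prices, bids and quantities are usually modelled as continuous choices, made by agents whose information is correlated and whose payoffs depend on what others know. For such Bayesian games, equilibria in behavioral strategies are well understood. They exist when actions are compact, payoffs are continuous in actions, and the distribution of types is absolutely continuous with respect to the product of its marginals \citep{MW1985,Balder1988}. We keep these assumptions throughout.

Applications mostly use pure strategies, and diffuse information does not secure an equilibrium in those. \citet{RR1982} showed that correlation can be an obstacle. \citet{KRS1999} showed that a continuum of actions can be one too, even with independent types and private values. \citet{HSSZ}, henceforth HSSZ, proposed to deal with both through a condition called decomposable coarser payoff-relevant information (DCPI). Their main theorem says that every game with DCPI has a pure-strategy equilibrium.\footnote{All references to HSSZ are to the arXiv version of June 2021.}

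That theorem is false as stated. Example~\ref{ex:counter} below is a zero-sum game with two states, independent uniform types and analytic payoffs. It satisfies DCPI and has no pure-strategy equilibrium. We therefore look for the exact conditions, and obtain three.

Theorem~\ref{thm:exist} concerns an arbitrary given information structure, that is, a joint distribution of a payoff state and the types. Fix any uncountable action spaces. Then every game on the structure has a pure-strategy equilibrium if and only if the structure admits \emph{secret randomization}. This means that each player can compute a uniform random number from her type, in such a way that no opponent learns anything about the others' numbers even when told the state and all belief hierarchies. One game, which does not depend on the type spaces or the prior, tests the condition. No decomposition is required, and the condition can hold when none exists (Example~\ref{ex:circle}).

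Theorem~\ref{thm:dcpi} identifies the part of the HSSZ theorem that is true. Fix the action spaces, each with at least two points, and the $\sigma$-algebras and weights of the decomposition, the former countably generated. All games with these data have pure-strategy equilibria if and only if each player either has countably many actions, or has information left over after the ratios of her weights are added to her payoff-relevant information.

Theorem~\ref{thm:pure} concerns a single game. Suppose that a player can replace any fair coin toss between two pure strategies by a type-dependent choice between them, without changing her opponents' incentives. Then she can purify every behavioral strategy in the same sense, including those with atomless values. If all players can do this, a pure-strategy equilibrium exists whatever private costs are added to the payoffs. For each two-player zero-sum game, the condition is also necessary for that conclusion.

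Much of the literature on general action spaces assumes very rich type spaces \citep{KS1999,Podczeck2009,WZ2012}, or information that is everywhere finer than its payoff-relevant part \citep{HS2014}. The work closest to the sufficiency half of Theorem~\ref{thm:exist} is \citet{GP2015}. They find the roulette wheels of \citet{Aumann1974} inside extremely dispersed private information and use them to purify equilibria with interdependent payoffs. We use the same device; see also \citet{KZ2018} for type-independent payoffs. Our contribution is to identify exactly what the wheels must be independent of, and to prove that they are necessary. The necessity argument for equilibrium existence in HSSZ constructs a prior to suit the proof, whereas ours takes the prior as given. Our test game elicits the hierarchies of \citet{MZ1985} by scoring rules, as in \citet{DFM2006}. \citet{Gossner2000} is an earlier use of specially designed games to compare information structures.

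For finitely many actions, \citet{BD2015} and \citet{HS2019} treat correlated types and interdependent payoffs. Theorem~\ref{thm:pure} and Proposition~\ref{prop:rank} extend the existence theorem of the latter paper to compact action spaces. The convexity lemma behind Theorem~\ref{thm:pure} is, for two actions, the Lyapunov theorem of \citet{KR1968} and \citet{Knowles1975}. The conditional purification theorems of \citet{JN2017} and \citet{AS2022} allow general actions, but preserve the conditional expectations of finitely many integrands. Our lemma allows any countable family of integrands and gives a necessary and sufficient condition. Results based on order \citep{Reny2011} or on potentials \citep{EH2023} restrict payoffs in other ways and are complementary to ours.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:cond} gives the counterexample and defines secret randomization. Section~\ref{sec:exist} contains the two existence characterizations, and Section~\ref{sec:pure} the purification result and an application. All proofs are in Section~\ref{sec:app}.

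\section{General Bayesian games}
\label{sec:model}

\paragraph{Players}
There are $n\ge2$ players, indexed by $I=\{1,\dots,n\}$. The subscript $-i$ omits player $i$, and $-ik$ omits players $i$ and $k$.

\paragraph{Types}
Player $i$'s type lies in an arbitrary measurable space $(T_i,\cT_i)$, and $T=\prod_iT_i$. A payoff state $s$ lies in a Polish space $S$. An \emph{information structure} consists of these spaces and a probability measure $\bP$ on $S\times T$. We regard $\cT_i$ also as a $\sigma$-algebra on $S\times T$. Let $\lambda_i$ be the distribution of $t_i$ and put $\lambda_{-i}=\otimes_{\ell\ne i}\lambda_\ell$. The distribution of $t$ is assumed to have a density $q$ with respect to $\otimes_\ell\lambda_\ell$.

\paragraph{Actions}
Each action space $A_i$ is a nonempty compact metric space, and $A=\prod_iA_i$.

\paragraph{Payoffs}
The payoff $u_i(a,s)$ is continuous in $a$ and measurable in $s$, and $\sup_a|u_i(a,s)|$ is integrable. The \emph{density-weighted payoff} is
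$$w_i(a,t)=\bE[u_i(a,s)\mid t]\,q(t).$$
We use a version that is continuous in $a$. The function $\sup_a|w_i|$ is $\otimes_\ell\lambda_\ell$-integrable. Payoffs of the form $u_i(a,t)$, as in HSSZ, are covered by taking $s=(u_i(\cdot,t))_{i\in I}\in C(A)^n$. The two formulations thus describe the same games, but the state lets us vary payoffs while holding information fixed.

\paragraph{Strategies}
A behavioral strategy $g_i$ is a transition probability from $T_i$ to $A_i$. A pure strategy is a measurable map $f_i\colon T_i\to A_i$, identified with the transition probability $\delta_{f_i}$.

\paragraph{Equilibria}
Player $k$'s interim payoff is
$$V_k(a_k,t_k;g_{-k})=\int_{T_{-k}}\int_{A_{-k}}w_k(a,t)\prod_{\ell\ne k}g_\ell(t_\ell;\dd a_\ell)\,\lambda_{-k}(\dd t_{-k}).$$
It is a version of her expected payoff from $a_k$ conditional on $\cT_k$. Integrating it against $g_k$ and $\lambda_k$ gives her ex ante payoff $U_k(g)$. A profile $g$ is an \emph{equilibrium} if no player can raise her ex ante payoff by a behavioral deviation. Equivalently, for every $k$ and almost every $t_k$, each action in $\supp g_k(t_k)$ maximizes $V_k(\cdot,t_k;g_{-k})$.

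\section{Decomposability and secret randomization}
\label{sec:cond}

Let $\cF\subseteq\cT$ be $\sigma$-algebras on a probability space. We say that $\cT$ is \emph{nowhere equivalent} to $\cF$ if there is no set of positive measure on which their traces agree up to null sets. This holds exactly when some $\cT$-measurable random variable is uniform on $[0,1]$ and independent of $\cF$ (Lemma~\ref{lem:half}).

In HSSZ, each player has an atomless sub-$\sigma$-algebra $\cF_i\subseteq\cT_i$. A game satisfies DCPI if each $\cT_i$ is nowhere equivalent to $\cF_i$ under $\lambda_i$, and
\begin{equation}\label{eq:dcpi}
w_i(a,t)=\sum_{j=1}^Jw_i^j(a,t)\prod_{\ell\in I}\rho_\ell^j(t_\ell)\qquad(i\in I).
\end{equation}
Here each $w_i^j(a,\cdot)$ is $\otimes_\ell\cF_\ell$-measurable and $\otimes_\ell\lambda_\ell$-integrable, and each weight $\rho_\ell^j$ is nonnegative and $\lambda_\ell$-integrable.

\begin{exam}\label{ex:counter}\rm
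Two players have independent uniform types on $[0,1]$. The state is $0$ or $1$, with $\bP(s=1\mid t)=t_1$. Both action spaces are $[-1,1]$, and
$$u_1(a,s)=-u_2(a,s)=2sa_1^2-a_1^4+\sin(a_1a_2).$$
\end{exam}

\begin{claim}\label{cl:counter}
This game satisfies DCPI with $J=2$ and has no pure-strategy equilibrium.
\end{claim}

Player 1 wants $a_1^2$ to equal her posterior, and she also needs the sign of $a_1$ to be unpredictable. Her posterior uses up her whole type, so nothing remains with which to choose the sign. This conflict between magnitude and sign is the one discovered by \citet{KRS1999}. The example shows that the weights in \eqref{eq:dcpi} are enough to create it.

Types in the example are also independent given $s$, and payoffs depend only on $(a,s)$. It therefore refutes Theorem~1, Corollaries~1 and~2, and the sufficiency half of Theorem~2 in HSSZ.\footnote{The fault can be traced to their Lemma~2. It asserts that the vectors of conditional distributions that pure strategies induce under finitely many measures form a convex set. Take the measures $\dd t_1$ and $2t_1\,\dd t_1$ and the strategies $\sqrt{t_1}$ and $-\sqrt{t_1}$. A pure strategy inducing the midpoint would earn $1/3$ against every action of player 2, and would form an equilibrium with $a_2\equiv0$.}

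The example suggests that beliefs about the state must be counted as payoff relevant. So must beliefs about those beliefs. Call a family of $\sigma$-algebras $\cG_i\subseteq\cT_i$ \emph{belief closed} if $\bE[\phi\mid\cT_i]$ has a $\cG_i$-measurable version for every $i$ and every bounded $\sigma(s)\vee\cG_{-i}$-measurable $\phi$, where $\cG_{-i}=\bigvee_{\ell\ne i}\cG_\ell$. Up to null sets there is a smallest such family $(\cH_i)_{i\in I}$ (Lemma~\ref{lem:hier}). The $\sigma$-algebra $\cH_i$ represents player $i$'s hierarchy of beliefs about $s$.

\begin{defn}\label{def:sr}\rm
An information structure admits \emph{secret randomization} if there are measurable functions $\xi_i\colon T_i\to[0,1]$, $i\in I$, such that for every player $k$ the vector $\xi_{-k}$ is uniform on $[0,1]^{n-1}$ and independent of $\sigma(s)\vee\cT_k\vee\cH_{-k}$.
\end{defn}

The definition does not ask that $\xi_i$ be independent of player $i$'s belief about the opponents' full types. That belief may even reveal her type.

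\begin{exam}\label{ex:circle}\rm
Let $n=2$ and let $S$ be a single point. Types are uniform on $[0,1)$. Let $q(t_1,t_2)=2$ if $t_1-t_2\in[0,\frac12)$ modulo $1$, and $q=0$ otherwise.
\end{exam}

\begin{claim}\label{cl:circle}
This structure admits secret randomization. No game on it with a nonzero payoff satisfies DCPI, for any choice of $\cF_1$, $\cF_2$ and $J$.
\end{claim}

\section{The existence results}
\label{sec:exist}

\subsection{Existence of pure-strategy equilibria}

\begin{thm}\label{thm:exist}
Fix a Polish space $S$ and uncountable compact metric spaces $A_1,\dots,A_n$. There are bounded continuous payoffs $u_1^*,\dots,u_n^*$ on $A\times S$ such that, for every information structure with state space $S$, the following are equivalent.
\begin{enumerate}
\item The structure admits secret randomization.
\item Every game on the structure, with any compact metric action spaces, has a pure-strategy equilibrium.
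\item The game with payoffs $u^*$ has a pure-strategy equilibrium.
\end{enumerate}
Under these conditions, for each equilibrium in $\cH_i$-measurable behavioral strategies there is a pure-strategy equilibrium with the same joint distribution of the state, the hierarchies and the actions.
\end{thm}

In particular, all games with the fixed action spaces $A_i$ have pure-strategy equilibria if and only if the first statement holds. In the game $u^*$, each player reports her hierarchy, announces a number, and bets against the randomness of the others' numbers. Every equilibrium has truthful reports and leaves no profitable bet.

The next result shows that a finite decomposition does suffice, provided that the coarse $\sigma$-algebra contains the hierarchy.

\begin{coro}\label{cor:rank}
Suppose that for each $i$ there are a $\sigma$-algebra $\cG_i$ and measurable functions $\rho_i^1,\dots,\rho_i^J$ on $T_i$ with the following properties.
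\begin{enumerate}
\item $\cH_i\subseteq\cG_i\subseteq\cT_i$, and $\cT_i$ is nowhere equivalent to $\cG_i$.
\item For every event $B\in\sigma(s)\vee\cT_{-i}$, we have $\bP(B\mid\cT_i)=\sum_j\psi_B^j\rho_i^j$ for some integrable $\cG_i$-measurable functions $\psi_B^j$.
\end{enumerate}
Then every game on the structure has a pure-strategy equilibrium.
\end{coro}

\begin{rmk}\rm
There is always a countably generated $\cG_i$ such that $q$ and the conditional distribution of $s$ given $t$ are $\cG_i\otimes\cT_{-i}$-measurable. By Fubini's theorem, every $\bP(B\mid\cT_i)$ above is then $\cG_i$-measurable, and so $\cH_i\subseteq\cG_i$. A saturated probability space is nowhere equivalent to every countably generated sub-$\sigma$-algebra. Hence the case $J=1$ already covers all games in our model with saturated type spaces.
\end{rmk}

For conditionally independent types, the condition takes a simple form.

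\begin{coro}\label{cor:ci}
Suppose that types are independent given a finite-valued variable $t_0$. Let $s=(t_0,y_1(t_1),\dots,y_n(t_n))$, where the $y_i$ are measurable maps into Polish spaces. Let $\pi_i$ be player $i$'s posterior on $t_0$, and fix uncountable action spaces. Every game has a pure-strategy equilibrium if and only if each $\cT_i$ is nowhere equivalent to $\sigma(y_i,\pi_i)$.
\end{coro}

Corollary~1 of HSSZ has $\sigma(y_i)$ in place of $\sigma(y_i,\pi_i)$. In their Cournot duopoly, $y_i$ is the first coordinate of a two-dimensional type and the posterior is strictly monotone in the second. Thus $\sigma(y_i,\pi_i)=\cT_i$, and some bounded continuous payoffs on that structure have no pure-strategy equilibrium.

\subsection{Decomposable games}

We now ask when DCPI itself is enough. Fix the following data for each player $i$:
\begin{itemize}
\item a probability space $(T_i,\cT_i,\lambda_i)$, and a countably generated atomless $\cF_i\subseteq\cT_i$ to which $\cT_i$ is nowhere equivalent;
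\item a compact metric space $A_i$ with at least two points;
\item nonnegative integrable weights $\rho_i^1,\dots,\rho_i^J$, none of them zero almost everywhere.\footnote{A summand of \eqref{eq:dcpi} with a zero weight can be deleted.}
\end{itemize}
Let $\cD$ be the class of games with these type spaces, marginals and action spaces that satisfy \eqref{eq:dcpi} with these $\sigma$-algebras and weights. Put $\rho_i=\sum_j\rho_i^j$, and let $\mu_i$ be the probability measure proportional to $\rho_i\lambda_i$. Define $\pi_i=(\rho_i^1,\dots,\rho_i^J)/\rho_i$, with $\pi_i=0$ where $\rho_i=0$.

\begin{thm}\label{thm:dcpi}
Every game in $\cD$ has a pure-strategy equilibrium if and only if each player $i$ satisfies at least one of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $A_i$ is finite or countably infinite.
\item $\cT_i$ is nowhere equivalent to $\cF_i\vee\sigma(\pi_i)$ under $\mu_i$.
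\end{enumerate}
\end{thm}

Condition (b) is automatic when $J=1$, so Example~\ref{ex:counter} uses the least possible $J$. One player who violates both conditions is enough for non-existence, even if all the others have two actions.

\section{Purification}
\label{sec:pure}

\subsection{A purification result}

A particular game may have a pure-strategy equilibrium although its information structure admits no secret randomization. The reason is that a player needs to conceal only those features of her behavior that affect her opponents' choices.

\begin{defn}\rm
Two strategies $g_i,g_i'$ are \emph{incentive equivalent} against $g_{-i}$ if, for every $k\ne i$ and almost every $t_k$, the function
$$V_k(\cdot,t_k;g_i,g_{-ik})-V_k(\cdot,t_k;g_i',g_{-ik})$$
is constant on $A_k$. Player $i$ \emph{can mimic coin tosses} if, for every $g_{-i}$ and all pure strategies $f,f'$ of hers, some pure strategy with values in $\{f(t_i),f'(t_i)\}$ is incentive equivalent to $\frac12\delta_f+\frac12\delta_{f'}$ against $g_{-i}$.
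\end{defn}

A \emph{private cost} is a function $c_i(a_i,t_i)$ that is continuous in $a_i$ and measurable in $t_i$, with $\sup_{a_i}|c_i|$ integrable. It is subtracted from player $i$'s payoff, and so replaces $V_i$ by $V_i-c_i$.

\begin{thm}\label{thm:pure}
Fix a game.
\begin{enumerate}
\item Player $i$ can mimic coin tosses if and only if, for every behavioral profile $g$, she has a pure strategy $f_i$ that is incentive equivalent to $g_i$ against $g_{-i}$ and satisfies $f_i(t_i)\in\supp g_i(t_i)$ almost everywhere.
\item If all players can mimic coin tosses, then a pure-strategy equilibrium exists under every profile of private costs. It can be selected from the supports of any given behavioral-strategy equilibrium of the game with those costs.
\item Suppose that $n=2$ and $u_1+u_2=0$. A pure-strategy equilibrium exists under every profile of private costs if and only if both players can mimic coin tosses.
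\end{enumerate}
\end{thm}

Here is a sufficient condition on the primitives. It does not restrict player $i$'s own payoff, and it lets the weights depend on her action.

\begin{prop}\label{prop:rank}
Let $\cT_i$ be nowhere equivalent to a sub-$\sigma$-algebra $\cF_i$. Suppose that $A_i$ has a countable Borel partition such that, for $a_i$ in any one cell,
$$w_k(a,t)=\sum_{j=1}^Jv_k^j(a_{-i},t)\,\rho^j(a_i,t_i)\qquad\text{for all }k\ne i.$$
Here $J$, $v_k^j$ and $\rho^j$ may depend on the cell. Each $\rho^j$ is jointly measurable, and $v_k^j(a_{-i},\cdot,t_{-i})$ is $\cF_i$-measurable and integrable for every $a_{-i}$ and almost every $t_{-i}$. Then player $i$ can mimic coin tosses.
\end{prop}

With finitely many actions, singleton cells, $J=1$ and $\rho^1\equiv1$, this is the coarser inter-player information of \citet{HS2019}. With singleton cells and general $J$, it covers DCPI with countable $A_i$. With one cell, it covers opponents' payoffs that are polynomial in $a_i$ and have decomposable coefficients.

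\subsection{A Cournot oligopoly}

Firm $i$ has a type $(t_{i1},t_{i2})\in[0,1]^2$ and produces $a_i\in[0,1]$. An unobserved regime $j\in\{1,2\}$ has probability $\tau^j$. In regime $j$, the vector $t^j=(t_{1j},\dots,t_{nj})$ has an arbitrary density $q^j$ with uniform marginals. The other coordinates are uniform and independent of each other and of $t^j$. Firm $k$'s price in regime $j$ is
$$\alpha_k^j(t^j)-\sum_{\ell\in I}\beta_{k\ell}^j(t^j)\,a_\ell,$$
where the coefficients are bounded and measurable. It earns $a_k$ times this price, less an arbitrary private cost $c_k(a_k,t_k)$. Costs need not be convex, and the cross effects need not be symmetric or have a given sign. Both coordinates of a firm's type affect its rivals' payoffs.

\begin{claim}\label{cl:cournot}
This game has a pure-strategy equilibrium.
\end{claim}

\section{Appendix}
\label{sec:app}

\subsection{Technical preparations}

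We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item Every game in Section~\ref{sec:model} has a behavioral-strategy equilibrium. Moreover, let $(T,\cT,\mu)$ be a probability space and $A$ a compact metric space. The transition probabilities from $T$ to $A$, modulo null sets, form a compact convex set for the weak topology defined by the functionals
$$\langle\omega,\nu\rangle=\int_T\int_A\omega(a,t)\,\nu(t;\dd a)\,\mu(\dd t),\qquad\omega\in L^1(\mu;C(A)).$$
Both statements are in \citet{Balder1988}.
\item For a transition probability $\nu$ from a measurable space $T$ to a compact metric space $A$, there is a measurable $\kappa\colon T\times[0,1]\to A$ such that $\kappa(t,\cdot)$ has distribution $\nu(t)$ under Lebesgue measure \citep[Lemma~3.22]{Kallenberg}. We say that $\kappa$ \emph{represents} $\nu$.
\item If $\cT$ is nowhere equivalent to $\cF$ and $v$ is an integrable $\bR^J$-valued function, then $\bE[v\one_D\mid\cF]=\frac12\bE[v\mid\cF]$ for some $D\in\cT$. See \citet{DE1976} and \citet[Theorem~1]{AS2022}.
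\item Every uncountable compact metric space maps continuously onto the Hilbert cube $X=[0,1]^{\bN}$. Indeed, it contains a Cantor set, which maps continuously onto $X$, and Tietze's theorem extends each coordinate. A continuous surjection between compact metric spaces has a Borel right inverse.
\end{enumerate}

A \emph{sign function} is a measurable function with values in $\{-1,1\}$.

\begin{lem}\label{lem:half}
Let $\cT$ be nowhere equivalent to $\cF$ under $\mu$, and let $\rho^1,\dots,\rho^J$ be measurable. Let $M$ be the set of integrable functions of the form $\sum_j\psi^j\rho^j$, with each $\psi^j$ integrable and $\cF$-measurable.
\begin{enumerate}
\item For every $E\in\cT$ there is a sign function $\epsilon$ with $\int_E\epsilon m\,\dd\mu=0$ for all $m\in M$.
\item There is a measurable $\xi$ with values in $[0,1]$ such that $\int_{\{\xi\in Q\}}m\,\dd\mu=|Q|\int m\,\dd\mu$ for all $m\in M$ and all Borel sets $Q\subseteq[0,1]$.
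\end{enumerate}
In particular, some uniform random variable is independent of $\cF$. Conversely, the existence of such a variable implies nowhere equivalence.
\end{lem}

\begin{proof}
Partition $E$ into countably many sets $E_r$ on which all $\rho^j$ are bounded. By (F3), there is a sign function on $E_r$ with $\bE[\epsilon\one_{E_r}\rho^j\mid\cF]=0$ for every $j$. Then $\int_{E_r}\epsilon m\,\dd\mu=0$ for all $m\in M$. Summing over $r$ proves part 1.

Apply part 1 to the whole space, then to each of the two resulting sets, and so on. This defines a sequence of binary digits. Under the measure $m\mu$, each cylinder of length $r$ has mass $2^{-r}\int m\,\dd\mu$. The number $\xi$ with these digits satisfies part 2. The case $J=1$, $\rho^1\equiv1$ gives a uniform variable independent of $\cF$.

For the converse, suppose that the traces of $\cT$ and $\cF$ on a set $D$ agree up to null sets. Almost everywhere on $D$, the uniform variable equals an $\cF$-measurable one. By independence, this event is null.
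\end{proof}

Embed $S$ homeomorphically in $X=[0,1]^{\bN}$, and let $x_\ell=(x_{\ell,r})_{r\ge1}$ denote a point of $X$. For each $i$, list the monomials in the coordinates of $s$ and $x_{-i}$ as $p_{i,1},p_{i,2},\dots$, with repetitions allowed. Choose the list so that $p_{i,m}$ involves $x_{\ell,r}$ only for $r<m$. Recursion on $m$ defines measurable maps $h_i\colon T_i\to X$ by
\begin{equation}\label{eq:h}
h_{i,m}=\bE[p_{i,m}(s,h_{-i})\mid\cT_i].
\end{equation}

\begin{lem}\label{lem:hier}
Up to null sets, $\cH_i=\sigma(h_i)$, $i\in I$, is the smallest belief-closed family.
\end{lem}

\begin{proof}
Consider the bounded Borel functions $\phi$ for which $\bE[\phi(s,h_{-i})\mid\cT_i]$ has a $\sigma(h_i)$-measurable version. They form a vector space that is closed under bounded monotone limits and contains all monomials. By the monotone class theorem, the family is belief closed. If $(\cG_i)$ is belief closed, induction on $m$ in \eqref{eq:h} shows that each $h_{i,m}$ has a $\cG_i$-measurable version.
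\end{proof}

The next lemma is the main step toward Theorem~\ref{thm:pure}. Its first half is the extreme-point argument of \citet{Douglas1964}. Its second half extracts two pure strategies from a non-degenerate extreme point.

\begin{lem}\label{lem:two}
Let $(T,\cT,\mu)$ be a probability space, $A$ a compact metric space, and $W$ a countable subset of $L^1(\mu;C(A))$. Suppose that for all measurable $f,f'\colon T\to A$ there is a sign function $\epsilon$ with
\begin{equation}\label{eq:sign}
\int_T\epsilon(t)\bigl[\omega(f(t),t)-\omega(f'(t),t)\bigr]\mu(\dd t)=0\qquad\text{for all }\omega\in W.
\end{equation}
Then for every transition probability $g$ there is a measurable $f$ such that $f(t)\in\supp g(t)$ almost everywhere and $\langle\omega,\delta_f\rangle=\langle\omega,g\rangle$ for all $\omega\in W$.
\end{lem}

\begin{proof}
The function $\omega_0(a,t)=\operatorname{dist}(a,\supp g(t))$ belongs to $L^1(\mu;C(A))$. It is measurable in $t$ because $\omega_0(a,t)<r$ exactly when $g(t)$ charges the open ball of radius $r$ around $a$. Let $K$ be the set of transition probabilities $\nu$ with $\langle\omega_0,\nu\rangle=0$ and $\langle\omega,\nu\rangle=\langle\omega,g\rangle$ for all $\omega\in W$. It contains $g$, and it is convex and compact by (F1). Let $\nu$ be an extreme point. It suffices to show that $\nu(t)$ is almost everywhere a point mass.

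\emph{Step 1.} Put $\Pi(\dd a,\dd t)=\nu(t;\dd a)\mu(\dd t)$, and view $L^1(\mu)$ as the functions in $L^1(\Pi)$ that depend only on $t$. We claim that $\spn W+L^1(\mu)$ is dense in $L^1(\Pi)$. Otherwise some nonzero $\eta\in L^\infty(\Pi)$ with $|\eta|\le1$ annihilates it. Then $\int\eta(a,t)\nu(t;\dd a)=0$ almost everywhere. Hence $(1+\eta)\nu$ and $(1-\eta)\nu$ are distinct elements of $K$ with midpoint $\nu$, a contradiction.

\emph{Step 2.} Suppose that $\nu$ is not almost everywhere a point mass. Since $A$ has a countable base, there are an open set $B$ and $\delta>0$ such that
$$E=\{t:\delta\le\nu(t;B)\le1-\delta\}$$
has positive measure. For $t\in E$, let $\nu^+(t)$ and $\nu^-(t)$ be $\nu(t)$ conditioned on $B$ and on its complement. Then $\nu^++\nu^-\le\nu/\delta$. Therefore
$$\Lambda\phi(t)=\int\phi(a,t)\,\nu^+(t;\dd a)-\int\phi(a,t)\,\nu^-(t;\dd a)$$
defines a bounded operator from $L^1(\Pi)$ to $L^1(E)$. It vanishes on $L^1(\mu)$. It is onto, because it sends $\zeta(t)\one_B(a)$ to $\zeta$. By Step 1, $\Lambda(\spn W)$ is dense in $L^1(E)$, so $L^1(E)$ is separable.

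\emph{Step 3.} Take a sequence $(\zeta_r)$ in $L^1(E)$ whose tails are all dense, and extend its terms by zero outside $E$. By Step 1, there are $\omega_r\in\spn W$ and $c_r\in L^1(\mu)$ such that
$$e(a,t)=\sum_{r\ge1}\bigl|\omega_r(a,t)+c_r(t)-\zeta_r(t)\one_B(a)\bigr|$$
satisfies $\int e\,\dd\Pi\le1$. Let $\kappa^\pm$ represent $\nu^\pm$. Then
$$\int_0^1\int_E\bigl[e(\kappa^+(t,z),t)+e(\kappa^-(t,z),t)\bigr]\mu(\dd t)\,\dd z\le1/\delta.$$
By Fubini's theorem, we can fix $z$ such that the inner integral is finite and, for almost every $t\in E$, both $\kappa^+(t,z)\in B$ and $\kappa^-(t,z)\notin B$. Put $f=\kappa^+(\cdot,z)$ and $f'=\kappa^-(\cdot,z)$ on $E$. Outside $E$, let both equal the same fixed action. The terms $c_r$ cancel, and we obtain
$$\sum_{r\ge1}\int_E\bigl|\omega_r(f(t),t)-\omega_r(f'(t),t)-\zeta_r(t)\bigr|\,\mu(\dd t)<\infty.$$
Let $\epsilon$ satisfy \eqref{eq:sign} for this pair. Then $\int_E\epsilon\zeta_r\,\dd\mu\to0$. A subsequence of $(\zeta_r)$ converges to $\epsilon$ in $L^1(E)$. Hence $\mu(E)=\int_E\epsilon^2\,\dd\mu=0$, a contradiction.
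\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exist} and Corollaries~\ref{cor:rank} and~\ref{cor:ci}}

By induction on the number of coordinates, Definition~\ref{def:sr} is implied by the following property:
\begin{equation}\label{eq:sr}
\text{for all }i\ne k,\ \xi_i\text{ is uniform and independent of }\cT_k\vee\sigma(s,h_{-k},\xi_{-ik}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
It is clear that 2 implies 3.

\emph{1 implies 2.} Fix a game, and consider the auxiliary game in which player $i$ observes only $h_i$. The distribution of $h=(h_1,\dots,h_n)$ is absolutely continuous with respect to the product of its marginals, because this is true of $t$. By (F1), the auxiliary game has an equilibrium $\gamma$. Put
$$Z_k(a_k)=\int_{A_{-k}}u_k(a_k,a_{-k},s)\prod_{\ell\ne k}\gamma_\ell(h_\ell;\dd a_\ell).$$
This is an integrable function of $(s,h_{-k})$. Lemma~\ref{lem:hier} and truncation give
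$$\bE[Z_k(a_k)\mid\cT_k]=\bE[Z_k(a_k)\mid h_k].$$
By continuity, the null set can be chosen independently of $a_k$. Interim payoffs are thus the same in the two games, and $g_i=\gamma_i\circ h_i$ defines an equilibrium of the original one.\footnote{On pulling equilibria back from one type structure to another, see \citet{FM2017}.}

Now let $g_i=\gamma_i\circ h_i$, $i\in I$, be any $\cH_i$-measurable equilibrium, with $Z_k$ defined as above. Let $\kappa_i$ represent $\gamma_i$, and set $f_i=\kappa_i(h_i,\xi_i)$. Secret randomization gives
$$\bE\bigl[u_k(a_k,f_{-k},s)\mid\cT_k\vee\sigma(s,h_{-k})\bigr]=Z_k(a_k).$$
Hence $k$ has the same interim payoffs against $f_{-k}$ as against $g_{-k}$. Definition~\ref{def:sr}, applied to any player other than $k$, shows that $\xi_k$ is uniform and independent of $(s,h)$. In particular $f_k\in\supp g_k$ almost surely, so $f$ is an equilibrium. Also, $\xi_{-k}$ is independent of $(\xi_k,s,h)$. Thus $(\xi_1,\dots,\xi_n)$ is uniform and independent of $(s,h)$, which proves the last assertion of the theorem.

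\emph{Construction of $u^*$.} We first use special action spaces. Player $i$ chooses a report $x_i\in X$, a number $z_i\in[0,1]$, and stakes $b_{i,\ell,m}\in[-1,1]$ for all $\ell\ne i$ and $m\ge1$. For $k\ne i$, let $(\phi_{k,i,m})_{m\ge1}$ list the functions
$$\Bigl(z_i^r-\frac1{r+1}\Bigr)\,p(s,x_{-k},z_{-ik}),\qquad r\ge1,\quad p\text{ a monomial}.$$
Player $i$ pays player $k$ the amount $\beta_{ki}=\sum_m2^{-m}b_{k,i,m}\phi_{k,i,m}$. Define
$$u_i^*=-\sum_m2^{-m}\bigl(x_{i,m}-p_{i,m}(s,x_{-i})\bigr)^2+\sum_{\ell\ne i}\beta_{i\ell}-\sum_{k\ne i}\beta_{ki}.$$
The series converge uniformly, so $u^*$ is bounded and continuous.

Each special action space is a Hilbert cube. By (F4), we can compose $u^*$ with continuous surjections from the given spaces $A_i$. Every deviation lifts through a Borel right inverse. An equilibrium of the composed game therefore projects to an equilibrium on the special spaces, and it is enough to work on those.

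\emph{3 implies 1.} Let $(x_i,z_i,b_i)_{i\in I}$ be a pure-strategy equilibrium. The stakes $b_{k,i,m}$ enter $u_k^*$ only through $\beta_{ki}$, and $\phi_{k,i,m}$ does not involve $k$'s action. Optimality of the stakes gives
\begin{equation}\label{eq:bet}
\bE\beta_{ki}=\sum_m2^{-m}\,\bE\bigl|\bE[\phi_{k,i,m}\mid\cT_k]\bigr|\ge0.
\end{equation}

Put $\hat x_{i,m}=\bE[p_{i,m}(s,x_{-i})\mid\cT_i]$. Consider the behavioral deviation in which $i$ reports $\hat x_i$, draws $z_i$ uniformly, and keeps her stakes. Her receipts $\beta_{i\ell}$ do not change, since they involve neither $x_i$ nor $z_i$. Each of her payments $\beta_{ki}$ now has mean zero. Her gain is therefore
$$\sum_m2^{-m}\,\bE(x_{i,m}-\hat x_{i,m})^2+\sum_{k\ne i}\bE\beta_{ki}.$$
The gain is not positive, and by \eqref{eq:bet} all its terms are nonnegative. So all of them vanish.

It follows that $x$ satisfies the recursion \eqref{eq:h}. By induction on $m$, $x=h$ almost surely. It also follows from \eqref{eq:bet} that
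$$\bE\bigl[\one_G\,z_i^r\,p(s,h_{-k},z_{-ik})\bigr]=\frac1{r+1}\,\bE\bigl[\one_G\,p(s,h_{-k},z_{-ik})\bigr]$$
for all $G\in\cT_k$, all $r\ge0$ and all monomials $p$. A finite measure on a Hilbert cube is determined by its moments. Hence $\xi_i=z_i$ satisfies \eqref{eq:sr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $\xi_i$ be given by Lemma~\ref{lem:half}(2) for $\cG_i$ and $(\rho_i^j)_j$. For $G\in\cG_i$ and $B\in\sigma(s)\vee\cT_{-i}$, take $m=\one_G\,\bP(B\mid\cT_i)$. This gives
$$\bP(\{\xi_i\in Q\}\cap G\cap B)=|Q|\,\bP(G\cap B).$$
Thus $\xi_i$ is uniform and independent of $\cG_i\vee\sigma(s)\vee\cT_{-i}$. This $\sigma$-algebra contains the one in \eqref{eq:sr}, so Theorem~\ref{thm:exist} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
A finite mixture of product measures is absolutely continuous with respect to the product of its marginals, so the model applies. Both $y_i$ and $\pi_i$ are $\cH_i$-measurable, because they are determined by $i$'s belief about $s$. Let $\lambda_{-i}^j$ be the distribution of $t_{-i}$ given $t_0=j$. For every bounded measurable $\phi$,
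$$\bE[\phi(t_0,y_i,t_{-i})\mid\cT_i]=\sum_j\pi_i^j\int\phi(j,y_i,t_{-i})\,\lambda_{-i}^j(\dd t_{-i}),$$
and this is $\sigma(y_i,\pi_i)$-measurable. Hence $\cH_i=\sigma(y_i,\pi_i)$. Sufficiency follows from Corollary~\ref{cor:rank} with $\cG_i=\cH_i$, $J=1$ and $\rho_i^1\equiv1$. Conversely, Theorem~\ref{thm:exist} provides a uniform $\xi_i$ independent of $\cH_i$, and Lemma~\ref{lem:half} applies.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:pure} and Proposition~\ref{prop:rank}}

Given pure strategies $f,f'$ and a sign function $\epsilon$, let $f^\epsilon$ equal $f$ where $\epsilon=1$ and $f'$ elsewhere. Every pure strategy with values in $\{f,f'\}$ has this form, and
\begin{equation}\label{eq:coin}
\delta_{f^\epsilon}-\tfrac12(\delta_f+\delta_{f'})=\tfrac{\epsilon}{2}(\delta_f-\delta_{f'}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
\emph{Part 1.} The ``if'' direction is the special case in which $g_i$ is a coin toss. For the other direction, fix $g$.

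For each $k\ne i$, choose a countable algebra $\cC_k\subseteq\cT_k$ such that $w_k(a,\cdot)$ is $\sigma(\cC_k)\otimes\cT_{-k}$-measurable for all $a$. This can be done for a countable dense set of profiles $a$, and continuity gives the rest. For $C\in\cC_k$, and for $a_k,a_k'$ in a countable dense subset of $A_k$, define $\omega(a_i,t_i)$ as
$$\int_{C\times T_{-ik}}\int_{A_{-ik}}\bigl[w_k(a_k,a_{-k},t)-w_k(a_k',a_{-k},t)\bigr]\prod_{\ell\ne i,k}g_\ell(t_\ell;\dd a_\ell)\,\lambda_{-i}(\dd t_{-i}).$$
These functions, for all $k\ne i$, form a countable set $W\subseteq L^1(\lambda_i;C(A_i))$. For every strategy $\nu$ of player $i$,
$$\langle\omega,\nu\rangle=\int_C\bigl[V_k(a_k,t_k;\nu,g_{-ik})-V_k(a_k',t_k;\nu,g_{-ik})\bigr]\lambda_k(\dd t_k).$$
The function $V_k$ is $\sigma(\cC_k)$-measurable in $t_k$ and continuous in $a_k$. So two strategies are incentive equivalent against $g_{-i}$ exactly when they give the same value to every $\omega\in W$. By \eqref{eq:coin}, the ability to mimic coin tosses yields \eqref{eq:sign}. Lemma~\ref{lem:two} now gives $f_i$.

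\emph{Part 2.} Private costs cancel in the definition of incentive equivalence. Let $g$ be an equilibrium of the game with costs; one exists by (F1). Replace $g_i$ by the strategy $f_i$ from part 1. The opponents' sets of best replies are unchanged almost everywhere, and $f_i$ selects from the support of $g_i$. Hence $(f_i,g_{-i})$ is an equilibrium. Repeat this for each player in turn, always starting from the current profile.

\emph{Part 3.} Only necessity remains, and by symmetry we consider player 1. Fix $f,f'$ and put $g_1=\frac12(\delta_f+\delta_{f'})$. Let $g_2$ be a constant strategy with full support in $A_2$. Define the private costs
\begin{align*}
c_1(a_1,t_1)&=V_1(a_1,t_1;g_2)+\operatorname{dist}\bigl(a_1,\{f(t_1),f'(t_1)\}\bigr),\\
c_2(a_2,t_2)&=V_2(a_2,t_2;g_1).
\end{align*}
With these costs, $(g_1,g_2)$ is an equilibrium. By hypothesis there is also a pure-strategy equilibrium $(f_1,f_2)$.

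Adding each player's cost to her opponent's payoff leaves the equilibria unchanged and makes the game zero-sum. Equilibria are therefore interchangeable, and $(f_1,g_2)$ is an equilibrium. Optimality of $f_1$ against $g_2$ means that $f_1\in\{f,f'\}$ almost everywhere. Optimality of $g_2$ against $f_1$ means that, for almost every $t_2$, every point of $A_2$ maximizes $V_2(\cdot,t_2;f_1)-V_2(\cdot,t_2;g_1)$. This function is thus constant. With two players, incentive equivalence does not depend on the opponent's strategy, so player 1 can mimic coin tosses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Fix $f,f'$. Partition $T_i$ into countably many sets $E$ on each of which $f$ stays in one cell and $f'$ stays in one cell. For $k\ne i$, every $a_{-i}$ and almost every $t_{-i}$, the function
$$m(t_i)=w_k(f(t_i),a_{-i},t)-w_k(f'(t_i),a_{-i},t)$$
is integrable. On $E$ it is a combination of the finitely many functions $\rho^j(f(\cdot),\cdot)$ and $\rho^j(f'(\cdot),\cdot)$ belonging to the two cells, with integrable $\cF_i$-measurable coefficients. Apply Lemma~\ref{lem:half}(1) on each $E$. We obtain one sign function $\epsilon$ such that
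\begin{equation}\label{eq:section}
\int_{T_i}\epsilon(t_i)\bigl[w_k(f(t_i),a_{-i},t)-w_k(f'(t_i),a_{-i},t)\bigr]\lambda_i(\dd t_i)=0
\end{equation}
for all $k\ne i$, every $a_{-i}$ and almost every $t_{-i}$.

By continuity of $w_k$ and dominated convergence, the null set can be chosen independently of $a_{-i}$. Integrate \eqref{eq:section} over the types and actions of the players other than $i$ and $k$. By \eqref{eq:coin}, $f^\epsilon$ and the coin toss give each opponent the same interim payoffs, against any $g_{-i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dcpi}}

Write $\cG_i=\cF_i\vee\sigma(\pi_i)$.

\begin{proof}[Proof of sufficiency]
By (F1), it is enough to show that in any equilibrium $g$ we can replace $g_i$ by a pure strategy and still have an equilibrium.

Suppose that (a) holds. Apply Proposition~\ref{prop:rank} with singleton cells, $\rho^j=\rho_i^j$ and $v_k^j=w_k^j\prod_{\ell\ne i}\rho_\ell^j$. Theorem~\ref{thm:pure}(1) then gives the required strategy.

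Suppose that (b) holds. For every player $k$, including $i$, we have $w_k=\rho_i\tilde w_k$, where
$$\tilde w_k(a,t)=\sum_jw_k^j(a,t)\,\pi_i^j(t_i)\prod_{\ell\ne i}\rho_\ell^j(t_\ell).$$
The function $\tilde w_k$ is $\cG_i\otimes\cT_{-i}$-measurable in $t$. It is continuous in $a$, since it equals $w_k/\rho_i$ where $\rho_i>0$ and vanishes elsewhere. Consequently, against any strategies of the others, all ex ante payoffs depend on $g_i$ only through the conditional distribution $\bar g_i$ of $a_i$ given $\cG_i$ under $g_i(t_i;\dd a_i)\mu_i(\dd t_i)$.

Let $\kappa$ represent $\bar g_i$ on $(T_i,\cG_i)$. By Lemma~\ref{lem:half}, there is a $\xi$ that is uniform and independent of $\cG_i$ under $\mu_i$. The pure strategy $f_i(t_i)=\kappa(t_i,\xi(t_i))$ has conditional distribution $\bar g_i$. Hence $(f_i,g_{-i})$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of necessity]
Let $A_i$ be uncountable, and fix $k\ne i$. We construct a game in $\cD$ in which any pure-strategy equilibrium implies (b) for player $i$. The ingredients are as follows.
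\begin{itemize}
\item A function $y\colon T_i\to[0,1]$ that generates $\cF_i$.
\item A continuous surjection $a_i\mapsto(x,z)\in[0,1]^{J+1}\times[0,1]$, given by (F4).
\item A continuous $b\colon A_k\to[-1,1]$ that takes both values $1$ and $-1$.
\item A list $(\phi_m)_{m\ge1}$ of the functions $\bigl(z^r-\frac1{r+1}\bigr)p(x)$, where $r\ge1$ and $p$ is a monomial.
\item Pairwise disjoint sets $C_{j,m}\in\cF_k$, for $j\le J$ and $m\ge1$, with $\int_{C_{j,m}}\rho_k^j\,\dd\lambda_k>0$. They exist by repeated use of Lyapunov's theorem, since the measures $\rho_k^j\lambda_k$ are nonzero and atomless on $\cF_k$.
\end{itemize}
Let $e_j$ be the $j$th unit vector of $\bR^J$, and put $R^j=\prod_{\ell\ne i}\int\rho_\ell^j\,\dd\lambda_\ell>0$. Take independent types, and define payoffs by \eqref{eq:dcpi} with
$$w_k^j=b(a_k)\sum_m\one_{C_{j,m}}(t_k)\,\phi_m(x,z),\qquad w_i^j=-w_k^j-\frac{\|x-(y(t_i),e_j)\|^2}{R^j}.$$
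All other players have zero payoffs. These functions are bounded, continuous in $a$ and $\otimes_\ell\cF_\ell$-measurable, so the game belongs to $\cD$.

Consider a pure-strategy equilibrium, and regard $x$ and $z$ as functions of $t_i$. Player $k$ chooses the sign of $b$ separately on each $C_{j,m}$. Hence
$$U_k=\sum_{j,m}\gamma_{j,m}\Bigl|\int\phi_m(x,z)\,\rho_i^j\,\dd\lambda_i\Bigr|$$
for some positive constants $\gamma_{j,m}$. Completing the square gives
$$U_i=-U_k-\int\|x-(y,\pi_i)\|^2\rho_i\,\dd\lambda_i-L,$$
where $L$ does not depend on the strategies.

Player $i$ can obtain $-L$ by choosing $x=(y,\pi_i)$ and drawing $z$ uniformly. Therefore $U_k=0$, and $x=(y,\pi_i)$ holds $\mu_i$-almost everywhere. All the integrals in $U_k$ vanish. Summing them over $j$ gives $\int\phi_m(x,z)\,\dd\mu_i=0$ for every $m$. So, under $\mu_i$, the variable $z$ is uniform and independent of $(y,\pi_i)$, which generates $\cG_i$. Lemma~\ref{lem:half} gives (b).
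\end{proof}

\subsection{Proofs of Claims~\ref{cl:counter}, \ref{cl:circle} and~\ref{cl:cournot}}

\begin{proof}[Proof of Claim~\ref{cl:counter}]
Let $\cF_i$ be generated by the odd-numbered binary digits of $t_i$. It is atomless. The even-numbered digits form a uniform variable independent of it, so $\cT_i$ is nowhere equivalent to $\cF_i$. Since $q\equiv1$,
$$w_1=-w_2=\bigl[\sin(a_1a_2)-a_1^4\bigr]\cdot1+2a_1^2\cdot t_1.$$
This is \eqref{eq:dcpi} with weights $\rho_1^1=\rho_2^1=\rho_2^2\equiv1$ and $\rho_1^2(t_1)=t_1$. The functions $w_i^j$ do not depend on types at all.

Suppose that $(f_1,f_2)$ is a pure-strategy equilibrium, and put $\varphi(a_2)=\int_0^1\sin(a_2f_1(t))\,\dd t$. This function is odd, and player 2 minimizes it. Hence
$$U_1(f_1,f_2)=\frac13-\int_0^1\bigl(f_1(t)^2-t\bigr)^2\dd t-\max_{[-1,1]}|\varphi|.$$
Player 1 obtains $1/3$ by playing $\sqrt{t_1}$ and $-\sqrt{t_1}$ with equal probabilities. So $f_1(t)^2=t$ almost everywhere, and $\varphi$ vanishes on $[-1,1]$. Its odd derivatives at zero give
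$$\int_0^1f_1(t)\,t^r\,\dd t=\int_0^1f_1(t)^{2r+1}\,\dd t=0\qquad\text{for all }r\ge0.$$
By the Weierstrass theorem, $f_1=0$ almost everywhere. This contradicts $f_1(t)^2=t$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:circle}]
The $\sigma$-algebras $\cH_i$ are trivial. Given the opponent's type, $t_i$ is uniform on a half-circle. Hence $\xi_i=2t_i$ modulo $1$ is uniform and independent of the opponent's type, as Definition~\ref{def:sr} requires.

Suppose that DCPI holds and $u_k(a)\ne0$ for some $k$ and $a$. Then $q=w_k(a,\cdot)/u_k(a)$. For almost every $t_2$, the section $q(\cdot,t_2)$ is a combination of the weights $\rho_1^j$ with integrable $\cF_1$-measurable coefficients. Lemma~\ref{lem:half}(1), with $E=[0,\frac12)$, gives a sign function $\epsilon$ such that
$$0=\int_E\epsilon(t_1)q(t_1,t_2)\,\dd t_1=2\int_{t_2}^{1/2}\epsilon(t_1)\,\dd t_1\qquad\text{for almost every }t_2\in E.$$
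Thus $\epsilon=0$ almost everywhere on $E$, which is impossible.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cournot}]
By Theorem~\ref{thm:pure}(2), it is enough to show that each firm can mimic coin tosses in the game without costs. The marginals $\lambda_i$ are Lebesgue measure, and
$$w_k(a,t)=\sum_{j=1}^2\tau^jq^j(t^j)\,a_k\Bigl[\alpha_k^j(t^j)-\sum_\ell\beta_{k\ell}^j(t^j)\,a_\ell\Bigr].$$
Fix $i$ and $f,f'$. For $k\ne i$, every $a_{-i}$ and almost every $t_{-i}$, the difference in \eqref{eq:section} equals
$$\bigl(f(t_i)-f'(t_i)\bigr)\bigl[\psi^1(t_{i1})+\psi^2(t_{i2})\bigr]$$
for some integrable functions $\psi^1,\psi^2$.

We use the theorem of \citet{GKRS1991}: for a finite absolutely continuous measure on $\bR^2$, any density with values in $[0,1]$ has the same two marginals as some density with values in $\{0,1\}$.\footnote{\citet{CHLS2019} use purifications of this kind in mechanism design.} Apply it to the measure $|f-f'|\lambda_i$ and the constant density $1/2$. We get a sign function $\epsilon_0$ such that both marginals of $\epsilon_0|f-f'|\lambda_i$ vanish. Put $\epsilon=\epsilon_0$ where $f\ge f'$, and $\epsilon=-\epsilon_0$ elsewhere. Then \eqref{eq:section} holds, and the last paragraph of the proof of Proposition~\ref{prop:rank} applies.
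\end{proof}

\end{document}
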